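# On the Capacity of One-sided Gaussian Fading Broadcast Channels with Long Coherence Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the speed of the fading matters in a two-user Gaussian broadcast channel where one user has a finite-state fade, never known to the transmitter, and the other has a constant gain lying between the extreme fades. The fade is redrawn independently every $L$ symbols, and codes span many such blocks. Neither the single-user capacities nor the known bound from Costa's entropy power inequality (EPI) depend on $L$. We show that the capacity region can.

If exactly one fade is weaker than the constant gain, as in two-state fading, the sum-capacity converges to the EPI bound exponentially fast in $L$, at every power. For any finite set of positive fades, we decide for each point on the curved part of that bound whether it is achievable for all $L$, only in the limit, or not even in the limit. We also find the whole limiting capacity region in closed form for on-off fading, and whenever the mean-square fade is at most the squared constant gain.

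## I. Introduction

A one-sided fading broadcast channel with coherence time $L$ maps its $j$th input block $X_j\in\mathbb R^L$ to

$$Y_{1j}=(H_j,\;H_jX_j+Z_{1j}),\qquad Y_{2j}=gX_j+Z_{2j}.$$

The noises are independent standard Gaussian vectors, and the average power is at most $Q$. The fades $H_j$ are i.i.d. and take the values $0\le h_1<\dots<h_n$ with probabilities $p_i>0$. We treat the non-degraded case $h_1<g<h_n$.

Ergodic fading broadcast channels without transmitter state information have mostly been studied with $L=1$. Superposition coding was examined in [3], Tse and Yates [4] found the capacity region to within a universal number of bits, and further bounds appear in [5].

For the one-sided channel, Jafarian and Vishwanath [1] bounded the sum-capacity using Costa's EPI. In their Case 1, this bound is strictly above their achievable rate. In [2] they extended it to weighted sum-rates, and matched it by superposition coding when the fading user can decode both messages. For general discrete broadcast channels, Marton's inner bound is now known to be suboptimal [8]. The recent characterization in [7] has auxiliary alphabets of unbounded size and does not give a value for the present channel.

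The EPI bound depends only on the distribution of a single fade. We ask whether holding each fade for longer makes the bound achievable. For positive fades, the answer is that a long coherence time forgives exactly one state. A point on the curved part of the bound is approached as $L\to\infty$ if and only if the decodability condition of [2] holds *after the weakest fade is replaced by the second weakest*. When $h_2\ge g$ the modified condition always holds, so the gap in [1] vanishes in the limit.

Our scheme uses dirty paper coding [10] in the weakest state and decodes the interference in the others. Zhang, Kotagiri and Laneman [6] used these two techniques separately, for outage rates. We also exploit the familiar fact that a codeword's mutual information stops growing once it is decodable; see [16]. Our converse uses the Gel'fand–Pinsker expansion [12] with an auxiliary receiver, in the spirit of [13], built from the code itself. Its conclusion resembles the corner-point theorem for interference channels [17].

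Section II fixes notation and Section III develops the outer bounds. Section IV gives the scheme and compares it with these bounds. Section V concludes.

## II. Preliminaries

Logarithms are natural, and $\wedge,\vee$ denote minimum and maximum. Let $\mathcal C_L$ be the private-message capacity region per symbol, and $SR_L$ the sum-capacity. Put $S=H^2$, $s_i=h_i^2$, $\gamma=g^2$, and

$$c(s,x)=\tfrac12\log(1+sx),\quad C_1(x)=\mathbb E\,c(S,x),\quad C_2(x)=c(\gamma,x),\quad \phi=C_1-C_2 .$$

The function $T$ of [1] is

$$T(x)=2\phi'(x)=\mathbb E\frac{S}{1+Sx}-\frac{\gamma}{1+\gamma x}.$$

Let $x^*=\inf\{x\ge0:T(x)\le0\}\in[0,\infty]$. The range $0<x^*<Q$ is the interior of Case 1 in [1], where the upper bound of that paper is $C_2(Q)+\phi(x^*)$.

For $0\le x\le Q$ define

$$r_x(s)=c(s,Q)-c(s,x),\qquad P(x)=\big(C_1(x),\,r_x(\gamma)\big).$$

At $P(x)$, the fading user has the interference-free rate for power $x$, and the constant user treats that power as noise. Let $d_L(x)$ be the maximum-norm distance from $P(x)$ to $\mathcal C_L$.

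For a random vector $X\in\mathbb R^\nu$ with finite second moment, write $X^{(s)}=\sqrt s\,X+Z$, where $Z$ is fresh standard Gaussian noise. For side information $\Omega$, put

$$f(s)=\tfrac1\nu I(X;X^{(s)}|\Omega),\qquad \operatorname{mmse}(X|\Omega)=\mathbb E\|X-\mathbb E[X|\Omega]\|^2 .$$

Signal-to-noise ratios add over independent observations, so for $s<t$,

$$f(t)-f(s)=\tfrac1\nu I(X;X^{(t-s)}\,|\,\Omega,X^{(s)}).\tag{1}$$

This increment cannot grow when $\Omega$ becomes more informative. The I-MMSE formula [14] and the maximum entropy property give

$$\tfrac s2\operatorname{mmse}(X|\Omega,X^{(s)})\le \nu f(s)\le \nu\,c\big(s,\tfrac1\nu\operatorname{mmse}(X|\Omega)\big)\le\tfrac s2\operatorname{mmse}(X|\Omega).\tag{2}$$

## III. Outer-bound

We begin with the conditional Costa EPI used in [1], in tangent form, and with the shape of $\phi$. Both lemmas are proved in the Appendix.

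**Lemma 1.** The function $e^{2f}$ is concave on $[0,\infty)$. For each $t>0$ there is $z\in[0,\mathbb E\|X\|^2/\nu]$ such that

$$f(s)-f(t)\le c(s,z)-c(t,z)\quad\text{for all } s\ge0 .$$

**Lemma 2.** $T$ is positive on $[0,x^*)$ and negative on $(x^*,\infty)$. If $T(x)\ge0$ and $\mu=C_1'(x)/C_2'(x)\ge1$, there is $\kappa>0$ such that for all $z\ge0$,

$$\phi(z)-\phi(x)\le(\mu-1)\big(C_2(z)-C_2(x)\big)-\kappa\min\{1,(z-x)^2\}.$$

For $0\le R_2\le C_2(Q)$, define $u,v\in[0,Q]$ by $R_2=C_2(Q)-C_2(u)=C_2(v)$. Let $\mathcal O$ be the set of nonnegative pairs with $R_2\le C_2(Q)$ and

$$R_1+R_2\le C_2(Q)+\phi(u\wedge x^*),\tag{3}$$

$$R_1\le C_1(Q)-\mathbb E\,c(S\wedge\gamma,v).\tag{4}$$

Inequality (3) is the EPI bound of [1], [2]. Its curved part consists of the points $P(x)$ with $x\le x^*\wedge Q$. We prove it for general $L$ because the intermediate steps are needed later.

**Result 1.** $\mathcal C_L\subseteq\mathcal O$ for every $L$.

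*Proof.* Consider a code of $N$ blocks and length $\ell=NL$, with independent uniform messages $M_1,M_2$ and codeword $X$. By Fano's inequality, $H(M_k|Y_k)\le\ell\epsilon$ with $\epsilon\to0$. Hence

$$I(X;Y_1|M_2)\ge\ell(R_1-\epsilon),\qquad I(X;Y_2|M_2)\le\ell\big(C_2(Q)-R_2+\epsilon\big).\tag{5}$$

Let $f_j$ be the function $f$ for $X_j$ given

$$\Omega_j=\big(M_2,(Y_{1k})_{k<j},(Y_{2k})_{k>j}\big),$$

and let $z_j$ come from Lemma 1 at $t=\gamma$. Replacing $Y_2$ by $Y_1$ one block at a time gives

$$\frac{I(X;Y_1|M_2)-I(X;Y_2|M_2)}{\ell}=\frac1N\sum_j\big[\mathbb Ef_j(S)-f_j(\gamma)\big]\le\frac1N\sum_j\phi(z_j).\tag{6}$$

Repeat this expansion with $X^{(\sigma)}$ in place of $Y_1$, where $0\le\sigma\le s_1$. The side information is now a degraded version of $\Omega_j$, so (1) and Lemma 1 give

$$\frac{I(X;Y_2|M_2)-I(X;X^{(\sigma)}|M_2)}{\ell}\ge\frac1N\sum_j\big[f_j(\gamma)-f_j(\sigma)\big]\ge\frac1N\sum_j\big[C_2(z_j)-c(\sigma,z_j)\big].\tag{7}$$

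By (5)–(7) with $\sigma=0$, the average of $\phi(z_j)$ is at least $R_1+R_2-C_2(Q)-2\epsilon$, and the average of $C_2(z_j)$ is at most $C_2(u)+\epsilon$. If $u\ge x^*$, then (3) follows from $\phi\le\phi(x^*)$. Otherwise it follows from Lemma 2 at $x=u$.

For (4), let $\bar Y_j$ be a fading output with signal-to-noise ratio $S_j\wedge\gamma$. It is degraded with respect to each receiver, so

$$I(X;Y_1|M_1)\ge I(X;\bar Y|M_1)\ge\sum_jI\big(X_j;\bar Y_j\,|\,M_1,(Y_{2k})_{k<j}\big).$$

The numbers $a_j=\frac1LI(X_j;Y_{2j}|M_1,(Y_{2k})_{k<j})$ have average at least $R_2-\epsilon$. By concavity of $e^{2f}$, the corresponding information at a ratio $s\le\gamma$ is at least

$$\tfrac12\log\big(1-s/\gamma+(s/\gamma)e^{2a_j}\big).$$

This expression is convex and nondecreasing in $a_j$, and equals $c(s,v)$ at $a_j=R_2$. Now use Jensen's inequality and $\ell(R_1-\epsilon)\le\ell C_1(Q)-I(X;Y_1|M_1)$. ∎

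To go beyond $\mathcal O$, we add a remainder term to the dirty paper converse. It says that a receiver close to the interference-free rate must be able to reconstruct Costa's auxiliary variable. No Gaussian assumption is made on the input or the interference.

**Lemma 3.** Let $M$ be finite-valued, $W$ arbitrary, and $X,V\in\mathbb R^L$ square-integrable with $\mathbb E\|X-V\|^2\le Lx$. For $0<a<s$ put

$$\alpha=\frac{sx}{1+sx},\qquad A=X-(1-\alpha)V,\qquad b=\frac{(1-\alpha)^2as}{s-a}.$$

Then

$$I(M;X^{(s)}|W)-I(M;V|W)\le L\,c(s,x)-\frac a2\operatorname{mmse}\big(A\,|\,M,W,X^{(s)},V^{(b)}\big).$$

*Proof.* Let $D=X-V$ and $\lambda=(s-a\alpha)/(s-a)$. With fresh noises $Z,Z'$, define

$$J=D+\lambda V+\frac{Z}{\sqrt{s-a}},\qquad \tilde A=A+\frac{Z'}{\sqrt a}.$$

The vector $((s-a)J+a\tilde A)/s$ is $X$ plus noise of variance $1/s$. The vector $J-\tilde A$ is $(\lambda-\alpha)V$ plus noise of variance $s/(a(s-a))$. These two noises are independent. Thus $(J,\tilde A)$ is equivalent to $(X^{(s)},V^{(b)})$, and

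$$I(M;X^{(s)}|W)\le I(M;J|W)+I(A;\tilde A|W,J)-I(A;\tilde A|M,W,J).$$

The first term is at most $I(M;V|W)+I(M;J|W,V)\le I(M;V|W)+L\,c(s-a,x)$.

For the second term, let $\beta=(s-a)x/(1+(s-a)x)$. Then $\beta\lambda=\alpha$, so

$$A-\beta J=(1-\beta)D-\beta Z/\sqrt{s-a}.$$

This has second moment at most $Lx/(1+(s-a)x)$. By (2), the second term is at most $L[c(s,x)-c(s-a,x)]$.

Finally, apply the first inequality of (2) to the third term. ∎

Two different fades require two different vectors $A$, and together these determine $X$. This leads to the main converse.

**Result 2.** Let $h_1>0$, $0<x\le x^*$ and $x<Q$. Put $\Gamma=r_x(\gamma)-\mathbb E\,r_x(S)$. There are $K,\theta>0$, independent of $L$, such that

$$\Gamma\le p_1\big[r_x(s_2)-r_x(s_1)\big]+K\,d_L(x)^{1/16},\tag{8}$$

$$\Gamma\le K^L\,d_L(x)^{\theta}.\tag{9}$$

*Proof.* Constants in $O(\cdot)$ depend only on $h_i,p_i,g,Q,x$. We may assume that $d_L(x)$ is below a small constant, since otherwise a large $K$ suffices. Fix a small $\delta>d_L(x)$ and put $\eta=\delta^{1/16}$. Take a code with

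$$R_1\ge C_1(x)-\delta,\qquad R_2\ge r_x(\gamma)-\delta,\qquad H(M_k|Y_k)\le\ell\delta .$$

**Step 1: extracting an interference sequence.** By (5)–(7), the average of $\phi(z_j)$ is at least $\phi(x)-4\delta$, and the average of $C_2(z_j)$ is at most $C_2(x)+2\delta$. Lemma 2 shows that the average of $\min\{1,(z_j-x)^2\}$ is $O(\delta)$. Hence the average of $(x-z_j)^+$ is $O(\sqrt\delta)=O(\eta^8)$.

Take $\sigma=\eta^4\le s_1$. The map $z\mapsto C_2(z)-c(\sigma,z)$ is nondecreasing and $\gamma/2$-Lipschitz. Therefore (5) and (7) give

$$\tfrac1\ell I(X;X^{(\sigma)}|M_2)\le c(\sigma,x)+O(\eta^8)\le\tfrac12\sigma x+O(\sigma^2).$$

Define $V=\mathbb E[X|M_2,X^{(\sigma)}]+\sqrt\sigma\,Z'$, with fresh noise $Z'$. By (2) and the independence of the messages,

$$\mathbb E\|X-V\|^2\le\ell x',\qquad I(M_1;V)\le I(X;X^{(\sigma)}|M_2)=\ell\,O(\eta^4),\tag{10}$$

where $x'=x+O(\eta^4)$. Also $\mathbb E\|V\|^2\le\ell(Q+\sigma)$.

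**Step 2: choosing one block.** Relabel the blocks by an independent, uniformly random permutation, and condition all information quantities and estimators on it. These quantities become symmetric in the block indices. The second-moment bounds above now hold for each block, with $L$ in place of $\ell$.

Put $W_j=((Y_{1k})_{k<j},(V_k)_{k>j})$ and

$$\Delta_j(s)=c(s,x')-\tfrac1L\big[I(M_1;X_j^{(s)}|W_j)-I(M_1;V_j|W_j)\big].$$

Lemma 3 gives $\Delta_j(s_i)\ge0$. Telescoping and (10) give

$$\frac1N\sum_j\mathbb E\,\Delta_j(S)=C_1(x')-\frac{I(M_1;Y_1)-I(M_1;V)}{\ell}=O(\eta^4).$$

Among the last $\lceil\eta^2N\rceil$ indices we can therefore fix a $j$ with

$$N-j\le\eta^2N,\qquad \Delta_j(s_i)=O(\eta^2)\quad\text{for all } i.\tag{11}$$

**Step 3: recovering this block in the second weakest state.** Apply Lemma 3 with $x'$, $a=\eta$ and $s=s_i$, for $i=1,2$. For small $\eta$ we have $b\le2\eta$. By (11), both vectors $A_i=X_j-(1-\alpha_i)V_j$ satisfy

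$$\operatorname{mmse}\big(A_i\,|\,M_1,W_j,X_j^{(s_2)},V_j^{(2\eta)}\big)=L\,O(\eta).$$

The same estimate holds for $X_j$, because

$$(\alpha_2-\alpha_1)X_j=(1-\alpha_1)A_2-(1-\alpha_2)A_1$$

and $\alpha_2-\alpha_1$ is bounded away from zero.

Let $F(s)=\frac1LI(X_j;X_j^{(s)}|M_1,W_j)$ and $t=s_n+\gamma$. Revealing $V_j^{(2\eta)}$ costs at most $L\eta(Q+\sigma)$ nats. Hence (1) and (2) give

$$F(t)-F(s_2)=O(\eta).\tag{12}$$

**Step 4: bounding the sum-rate.** Fano's inequality at both receivers gives

$$\ell(R_1+R_2)\le\ell C_1(Q)+2\ell\delta+I(X;Y_2|M_1,Y_1).$$

With $V_>=(V_k)_{k>j}$, the last term is at most

$$I(X;V_>|M_1,Y_1)+\sum_kI(X_k;Y_{2k}|M_1,Y_1,V_>).$$

Because $V$ contains noise of variance $\eta^4$, the first term here is at most $\ell\eta^2c(\eta^{-4},Q)=\ell\,O(\eta)$. The summands with $k>j$ contribute at most $\ell\eta^2C_2(Q)$. Those with $k\le j$ are equal by symmetry, and each is at most

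$$I(X_j;Y_{2j}|M_1,W_j,Y_{1j})=L\,\mathbb E\big[F(S+\gamma)-F(S)\big].$$

Using (12) and the monotonicity of $F$, we obtain

$$\Gamma\le p_1\big[F(s_2)-F(s_1)\big]+O(\eta).\tag{13}$$

**Step 5: proof of (8).** Write

$$LF(s)=I(X_j;X_j^{(s)}|W_j)-I(M_1;X_j^{(s)}|W_j).$$

Between $s_1$ and $s_2$, the first term grows by at most $L[c(s_2,Q)-c(s_1,Q)]$, by Lemma 1. The second grows by $L[c(s_2,x)-c(s_1,x)+O(\eta^2)]$, by (11). Substitute in (13) and let $\delta\downarrow d_L(x)$.

**Step 6: proof of (9).** By (12), (1) and (2), there is an estimator of $X_j$ from $(M_1,W_j,X_j+Z/\sqrt t)$ with mean-square error $L\,O(\eta)$. Its squared error exceeds $L\sqrt\eta$ with probability $O(\sqrt\eta)$.

Give the same estimator $X_j+Z/\sqrt{s_1}$ instead, and let $\pi$ be the probability that its squared error now exceeds $L\sqrt\eta$. Fix $1<q<t/(t-s_1)$. Under $\mathcal N(0,I_L/t)$, the density of $\mathcal N(0,I_L/s_1)$ relative to that law has $q$-norm $K_0^L$, for a finite constant $K_0$. Hölder's inequality gives

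$$\pi\le K_0^L\,O\big(\eta^{(1-1/q)/2}\big).$$

Reveal the indicator of this error event in (1), and apply (2) on the event and on its complement. With $\tau=s_2-s_1$ and $H_b$ the binary entropy,

$$F(s_2)-F(s_1)\le H_b(\pi)+\pi\,c(\tau,Q/\pi)+\tfrac\tau2\sqrt\eta=O(\sqrt\pi+\sqrt\eta).$$

Substitute in (13) and let $\delta\downarrow d_L(x)$. ∎

## IV. Inner-bound

We treat each block as one letter and use Marton's theorem [11], which extends to power-constrained Gaussian channels by the usual quantization. For any $(W,U,V,X)$ with $\mathbb E\|X\|^2\le LQ$, it achieves the nonnegative pairs satisfying

$$LR_1\le I(W,U;Y_1),\qquad LR_2\le I(W,V;Y_2),$$

$$L(R_1+R_2)\le\min_kI(W;Y_k)+I(U;Y_1|W)+I(V;Y_2|W)-I(U;V|W).\tag{14}$$

We take the common auxiliary $W$ to be an entire random codebook of length $L$.

**Lemma 4.** Let $0\le x\le y\le Q$ and $k(s)=c(s,y)-c(s,x)$. Let either $\rho=0$, or $0<\rho<k(\gamma)$. In the latter case, require also $\rho<k(s_2)$ if $x>0$. Put

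$$G=C_1(Q)-\mathbb E\min\{\rho,k(S)\}.$$

Every nonnegative pair with

$$R_1\le G,\qquad R_2\le r_x(\gamma),\qquad R_1+R_2\le\min\{G+\rho,\;C_2(Q)+\phi(x)\}\tag{15}$$

lies within $Ke^{-L/K}$ of $\mathcal C_L$, for some $K$ independent of $L$. If $\rho=0$, it lies in $\mathcal C_L$.

*Proof.* Let $m=\lceil e^{L\rho}\rceil$ and $\rho_L=\frac1L\log m$. Take the following independent variables:

- $V$ uniform on $\{1,\dots,m\}$;
- $B_0\sim\mathcal N(0,(Q-y)I_L)$ and $B_1,\dots,B_m\sim\mathcal N(0,(y-x)I_L)$;
- $D\sim\mathcal N(0,xI_L)$.

With $\alpha=s_1x/(1+s_1x)$, set

$$W=(B_0,\dots,B_m),\qquad X=B_0+B_V+D,\qquad U=D+\alpha B_V .$$

Then $X\sim\mathcal N(0,QI_L)$, and $I(W,V;X^{(s)})=L\,r_x(s)$ exactly.

Given $W$, the index $V$ is sent with a random Gaussian code over a Gaussian channel of capacity $k(s)$. Thus

$$I(V;X^{(s)}|W)\le L\min\{\rho_L,k(s)\}.\tag{16}$$

By the random coding bound [15] and Fano's inequality, $H(V|W,X^{(s)})$ is exponentially small in $L$ whenever $\rho<k(s)$. Below, $\varepsilon_L$ denotes exponentially small quantities, all of which vanish if $\rho=0$. In particular, $I(V;Y_2|W)\ge L(\rho-\varepsilon_L)$.

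We claim that $I(U;V|W,Y_1)\le\varepsilon_L$. If $x=0$, then $U=0$ and the claim is trivial. Let $x>0$. In the states $s_2,\dots,s_n$, the conditional information is at most $H(V|W,X^{(s_2)})$.

In the state $s_1$ it is zero. This is clear if $s_1=0$, since then $U=D$. If $s_1>0$, then

$$U-\alpha\big(X^{(s_1)}/\sqrt{s_1}-B_0\big)=(1-\alpha)D-\alpha Z/\sqrt{s_1},$$

and the right side is independent of $(W,V,D+Z/\sqrt{s_1})$, as in [10]. This proves the claim.

The chain rule now gives

$$I(U;Y_1|W)-I(U;V|W)=I(U;Y_1|W,V)-I(U;V|W,Y_1)\ge L\big(C_1(x)-\varepsilon_L\big).$$

Adding $I(W,V;Y_2)=L\,r_x(\gamma)$ shows that one sum bound in (14) is at least $L(C_2(Q)+\phi(x)-\varepsilon_L)$. Adding instead $I(W;Y_1)=L\,\mathbb E r_x(S)-I(V;Y_1|W)$, and using (16), gives

$$I(W,U;Y_1)-I(U;V|W)\ge L(G-\varepsilon_L).$$

This yields the bound on $R_1$ and the other sum bound. ∎

We can now classify the points on the curved part of the EPI bound. The cases $x=0$ and $x=Q$ are single-user points and are omitted.

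**Theorem 1.** Let $h_1>0$, $0<x\le x^*$ and $x<Q$.

1. If $r_x(\gamma)\le\mathbb E\,r_x(S)$, then $d_L(x)=0$ for every $L$.
2. If $\mathbb E\,r_x(S)<r_x(\gamma)<\mathbb E\,r_x(S\vee s_2)$, there is $K$ such that for every $L$,
$$e^{-KL}\le d_L(x)\le Ke^{-L/K}.$$
If instead $r_x(\gamma)=\mathbb E\,r_x(S\vee s_2)$, the lower bound still holds and $d_L(x)\to0$.
3. If $r_x(\gamma)>\mathbb E\,r_x(S\vee s_2)$, then $\inf_Ld_L(x)>0$.

The achievability statements also hold when $h_1=0$.

*Proof.* Since $\mathbb E\,r_x(S\vee s_2)-\mathbb E\,r_x(S)=p_1[r_x(s_2)-r_x(s_1)]$, part 3 follows from (8). The lower bound in part 2 follows from (9).

For achievability, take $y=Q$ in Lemma 4, so that $k=r_x$. The point $P(x)$ satisfies every constraint in (15) except possibly $R_1+R_2\le G+\rho$. That constraint reads

$$r_x(\gamma)\le\mathbb E\max\{\rho,r_x(S)\}.\tag{17}$$

Taking $\rho=0$ gives part 1.

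As $\rho\uparrow r_x(s_2\wedge\gamma)$, the right side of (17) tends to $\mathbb E\,r_x(S\vee s_2)$ if $s_2\le\gamma$. If $s_2>\gamma$, it tends to $\mathbb E\,r_x(S\vee\gamma)>r_x(\gamma)$. So under the strict inequalities of part 2, one fixed admissible $\rho$ satisfies (17). In the case of equality, the violation of (17) can be made arbitrarily small, which gives $d_L(x)\to0$. ∎

Part 1 is the superposition result of [2, Section IV]. Theorem 4 of [2] asserts tightness for $R_1+wR_2$ without repeating the decodability condition. For $w>1$, the bound there meets $\mathcal O$ only at the corresponding point $P(x)$. Parts 2 and 3 therefore show that, for these weights and positive fades, the condition cannot be dropped at any finite $L$.

**Corollary 1.** If $h_2\ge g$, then for every $Q$,

$$\lim_{L\to\infty}SR_L=\max_{0\le x\le Q}\left\{\sum_{i=1}^n\frac{p_i}2\log(1+h_i^2x)+\frac12\log\frac{1+g^2Q}{1+g^2x}\right\},\tag{18}$$

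and the convergence is exponentially fast. For any finite fading law with $0<x^*<Q$, (18) holds whenever $r_{x^*}(\gamma)\le\mathbb E\,r_{x^*}(S\vee s_2)$. This condition holds on a nonempty interval of powers immediately above $x^*$.

*Proof.* The right side of (18) is $C_2(Q)+\phi(x^*\wedge Q)$, which bounds $SR_L$ by Result 1. If $x^*=0$ or $x^*\ge Q$, a single user attains it. Otherwise apply Theorem 1 at $x=x^*$. When $h_2\ge g$, the stated condition holds strictly, because $S\vee s_2\ge\gamma$ and $s_n>\gamma$.

Finally, $\mathbb E\,r_{x^*}(S\vee s_2)-r_{x^*}(\gamma)$ vanishes at $Q=x^*$, and its derivative in $Q$ there is strictly larger than $\phi'(x^*)=0$. ∎

For example, let $g=1$ and let $H$ be equally likely to be $h$ or $1/h$, with $h>1$. Then $x^*=1$, and for $Q\ge1$,

$$\lim_{L\to\infty}SR_L=\frac12\log(1+Q)+\frac12\log\frac{h+1/h}{2}.$$

As $Q\to\infty$, the second term is the gain over serving the better user alone. It is unbounded in $h$. Part 3 of Theorem 1 also occurs: take $g=1$, $H$ uniform on $\{1/3,1/2,2\}$, and $Q$ large.

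For two families of channels, the same scheme gives the whole region.

**Theorem 2.** Suppose that either (i) $h_1=0$ and $h_2\ge g$, or (ii) $\mathbb EH^2\le g^2$. Then $\mathcal C_L$ converges to $\mathcal O$: each $\mathcal C_L$ is contained in $\mathcal O$, and the distance from any point of $\mathcal O$ to $\mathcal C_L$ tends to zero.

*Proof.* The inclusion is Result 1. Let $(R_1,R_2)\in\mathcal O$, where we may assume $R_2>0$. Put $x=u\wedge x^*$, and define $y$ by $C_2(y)=C_2(x)+R_2$. Since $x\le u$, we have $y\le Q$ and $R_2\le r_x(\gamma)$. Also $k(\gamma)=R_2$. We let $\rho\uparrow R_2$ in Lemma 4.

**Setting (i).** Here $k(s_1)=0$ and $k(s_i)\ge R_2$ for $i\ge2$. So $\rho$ is admissible and $G\to C_1(Q)-(1-p_1)R_2$.

**Setting (ii).** Here $x^*=0$, so $x=0$ and $y=v$. Again $\rho$ is admissible, and $G\to C_1(Q)-\mathbb E\,c(S\wedge\gamma,v)$.

In both settings, $G$ tends to the right side of (4). The limiting constraints in (15) then follow from (3) and (4). ∎

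**Intuition.** Dirty paper coding removes interference at one chosen signal-to-noise ratio, while decoding removes it at every ratio above a threshold. Long blocks let the receiver use the first method in the weakest state and the second in all the others. If the constant user's rate is too high to decode in the second weakest state, the excess is carried by the choice of codebook, which both users decode across blocks. Lemma 3 explains why a second positive state cannot be forgiven: lossless precoding at two ratios already reveals the input at the larger one.

## V. Conclusion

The coherence time can change the capacity region of the one-sided fading broadcast channel, although the transmitter learns nothing about the fades. With one fade below the constant gain, the EPI bound is the exact sum-capacity in the long-coherence limit. For positive finite-state fading, Theorem 1 determines exactly which points on the curved part of that bound can be approached.

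Two questions remain open here. When the condition of Corollary 1 fails and $h_1>0$, we exclude $P(x^*)$ but not the other points with the same sum-rate, so the limiting sum-capacity is undetermined. When $0<x^*<Q$ and some fade lies strictly between $0$ and $g$, we determine only part of the limiting region.

## Appendix

### A. Proof of Lemma 1

Costa's EPI [9] states that $\mathsf N(w)=\frac1{2\pi e}\exp\big(\frac2\nu h(X+\sqrt wZ)\big)$ is concave in $w>0$, where $h$ is differential entropy. Without side information, $e^{2f(s)}=s\,\mathsf N(1/s)$, which is therefore concave.

With side information, $e^{2f}$ is the geometric mean of such functions over the values of $\Omega$. The geometric mean is concave and nondecreasing in its arguments, so concavity is preserved. Continuity at $0$ follows from (2).

Let $a+bs$ be a supporting line of $e^{2f}$ at $t$. Then $a\ge e^{2f(0)}=1$ and $b\ge0$. By (2), $a+bt\le1+t\,\mathbb E\|X\|^2/\nu$. Taking $z=b/a$ proves the claim. ∎

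### B. Proof of Lemma 2

Fix $\mu\ge1$. Let $\psi=C_1-\mu C_2$ and $\xi_s=s/(1+sz)$. At a critical point $z$ of $\psi$ we have $\mathbb E\xi_S=\mu\xi_\gamma$. Since $S$ is not constant,

$$2\psi''(z)=\mu\xi_\gamma^2-\mathbb E\xi_S^2<(\mu-\mu^2)\xi_\gamma^2\le0.$$

Thus $\psi'$ has at most one zero on $[0,\infty)$, and crosses it downward. With $\mu=1$, this gives the statement about $T$.

With $\mu=C_1'(x)/C_2'(x)$, the zero is $x$. Then $\psi''(x)<0$ and $\psi$ is strictly monotone on each side of $x$. Hence $\psi(x)-\psi(z)\ge\kappa\min\{1,(z-x)^2\}$ for some $\kappa>0$, which is the stated inequality. ∎
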